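\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Mhat}{\widehat{\M}}
\newcommand{\Dhat}{\widehat{\D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{d_{\mathsf{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Rev}{Rev}
\DeclareMathOperator{\Def}{Def}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Exact Bayesian Robustness under Total Variation Distance:\\ A Cube-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Bayesian incentive compatible (BIC) mechanisms designed for a prior at total variation distance $\delta$ from the true one, where both priors may be arbitrarily correlated. Makur et al.\ (\cite{MMPT}, NeurIPS 2023) showed that such a mechanism remains approximately BIC for most types. For finite type spaces, we show that it can be made \emph{exactly} BIC while nearly keeping ex-post individual rationality (IR). The expected violation of ex-post IR, and the change in revenue, welfare and a broad class of other objectives, are $O(\delta^{1/3})$, uniformly over priors and numbers of types. We also show that (i) the exponent $1/3$ is optimal, already for two additive agents and logarithmically many items; (ii) allowing no violation at all can cost a constant fraction of the revenue, however small $\delta$ is; (iii) the $\delta^{1/4}$ error in the revenue guarantee of Makur et al.\ for weakly dependent priors can be reduced to $\delta^{1/2}$, which is tight.
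\end{abstract}

\section{Introduction}

A Bayesian mechanism relies on its prior in two ways. The designer uses the prior to evaluate her objective, and the agents use it to decide whether to tell the truth. A small error in total variation (TV) distance barely affects the first calculation. Its effect on the second is harder to control when types are correlated, because the error may completely change the beliefs of a rare type.

Makur, Mertzanidis, Psomas and Terzoglou~\cite[Theorem 2]{MMPT} proved a robustness theorem for this setting. Suppose that values and payments are bounded by $H$, that $\M$ is ex-post IR and BIC for $\D$, and that $\TV(\D,\Dhat)\le\delta$. Then $\M$ is $(8H\delta/q,q)$-BIC for $\Dhat$: outside a set of types of probability $q$, lying gains at most $8H\delta/q$. Its performance under $\Dhat$ is nearly unchanged, provided that the agents report truthfully. Truthful reporting need not be an equilibrium, however. We ask whether the same performance can be obtained in an exact equilibrium, without exposing the agents to substantial losses.

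\paragraph{Our Contributions.}
There are $n$ agents and $m$ items. Put $d=m$ for additive or unit-demand agents, and $d=2^m$ in general. The \emph{deficit} of a mechanism is the expected total amount by which the agents' ex-post utilities fall below zero.

Our main result (\textbf{Theorem~\ref{thm:main}}) replaces $\M$ by a mechanism that is exactly BIC and interim IR for $\Dhat$. Its deficit is $O(n^2H(d\delta)^{1/3})$. It preserves revenue, welfare, and all objectives in a Lipschitz class, simultaneously and up to the same error. Neither independence nor a common support is assumed.

The cube root is necessary. With two additive agents and $O(\log(1/\delta))$ items, either the revenue loss or the deficit can be forced to be $\Omega(H\delta^{1/3}/\log^2(1/\delta))$ (\textbf{Theorem~\ref{thm:lower}}). For product priors the loss is at most of order $\sqrt\delta$, so correlation changes the exponent. Moreover, the deficit cannot be made zero: the optimal revenue of ex-post IR and BIC mechanisms is not uniformly continuous in the prior (\textbf{Proposition~\ref{prop:jump}}).

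In Section~\ref{sec:app} we turn to priors close to a product distribution. There, \cite[Theorem 3]{MMPT} shows that a mechanism designed for the product distribution keeps its approximation ratio, up to an additive error $O(n^{3/2}H\delta^{1/4})$. We reduce the error to $9nH\sqrt\delta$ (\textbf{Theorem~\ref{thm:product}}), which is optimal up to a constant factor (\textbf{Proposition~\ref{prop:sqrt}}).

We work with finite type spaces, and no bound depends on their size. Unlike the mechanism of~\cite{MMPT}, the mechanism of Theorem~\ref{thm:main} depends on $\Dhat$; Section~\ref{sec:robust} explains why exact incentives call for this. Its payments may be as large as $9nH$. We do not claim that its dependence on $n$ and $d$ is optimal.

\paragraph{Related Work.}
Besides~\cite{MMPT}, the closest paper is that of Brustle, Cai and Daskalakis~\cite{BCD}, who prove robustness results and square-root continuity of the optimal revenue when both priors are products. Hart and Nisan~\cite{HN} give a sharp square-root bound for one buyer in Wasserstein distance. Reductions from $\varepsilon$-BIC to BIC with square-root revenue loss~\cite{DW,RW,COVZ} replace reports by surrogate types, an idea from~\cite{HKM,BH}. These reductions assume independent agents. Conitzer et al.~\cite{CFPS} give a welfare-preserving reduction, also for independent agents, and ask for an extension to correlated types or an impossibility result. Balseiro, Besbes and Castro~\cite{BBC} quantify what approximate incentives are worth with one buyer. Proposition~\ref{prop:sqrt} uses a discrete instance of the effect they identified.

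Several of our tools are classical. Side bets on other agents' reports go back to Cr\'emer and McLean~\cite{CM}. Rahman~\cite{Rah} characterizes implementability through undetectable deviations, and Cai, Devanur and Weinberg~\cite{CDW} interpret incentive multipliers as flows. We create strict incentives with random prices~\cite{BDM}, mixed in with small probability as in~\cite{NST}. Our lower bound uses correlation to simulate partial verification~\cite{GL}. The additional steps in our upper bound are to draw surrogates from the resolvent of the multipliers, and to choose payments that shield each agent's utility from the other agents' surrogates.

\section{Preliminaries}

Agent $i\in[n]$ has a type $t_i$ in a finite set $\T_i$, and $\T=\times_i\T_i$. An allocation gives the agents disjoint bundles and may leave items unsold. Agent $i$ has value $v_i(t_i,S)\in[0,H]$ for her bundle $S$, with $v_i(t_i,\emptyset)=0$. Values extend linearly to lotteries. Distinct types may share a valuation. We write
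\[
\dist_i(t_i,s_i)=\max_S|v_i(t_i,S)-v_i(s_i,S)|.
\]
A mechanism $\M=(x,p)$ maps reports $s\in\T$ to a lottery $x(s)$ over allocations and to payments $p_i(s)$. Payments lie in $[-H,H]$ unless we say otherwise. As in~\cite{MMPT}, $t_i(\M(s))=v_i(t_i,x(s))-p_i(s)$ is the utility of type $t_i$.

\paragraph{Incentives and Participation.}
A mechanism is \emph{$\varepsilon$-BIC} for $\D$ if, for every type $t_i$ of positive probability and every $s_i\in\T_i$,
\[
\E_{\D}\big[t_i(\M(s_i,t_{-i}))-t_i(\M(t))\mid t_i\big]\le\varepsilon .
\]
It is \emph{BIC} if this holds with $\varepsilon=0$. It is \emph{interim IR} if $\E_\D[t_i(\M(t))\mid t_i]\ge0$ for all such types, and \emph{ex-post IR} if $t_i(\M(t))\ge0$ for all $i$ and $t$. Its deficit is
\[
\Def(\M,\D)=\E_{t\sim\D}\sum_i\max\{0,-t_i(\M(t))\}.
\]

\paragraph{Objectives.}
We call an objective \emph{Lipschitz} if its expected value has the form
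\[
\Ocal(\M,\D)=\E_{t\sim\D}\Big[\E_{X\sim x(t)}f(t,X)+\sum_i\alpha_ip_i(t)\Big],
\]
where $|\alpha_i|\le1$, $|f|\le nH$, and $|f(t,X)-f(s,X)|\le\sum_i\dist_i(t_i,s_i)$. Examples are the revenue $\Rev$, the welfare, any agent's utility, the minimum realized value, and any function of the allocation alone that is bounded by $nH$. We write $\OPT(\D)$ for the optimal revenue of an ex-post IR and BIC mechanism.

\paragraph{Statistical Distance.}
Let $\TV(P,Q)=\frac12\|P-Q\|_1$. If $g$ takes values in an interval of length $V$, then
\begin{equation}\label{eq:tv}
|\E_Pg-\E_Qg|\le V\,\TV(P,Q);
\end{equation}
see~\cite[Lemmas 1 and 2]{MMPT}. In proofs we scale so that $H=1$, unless stated otherwise.

\section{Exact Robustness Under Total Variation Distance}\label{sec:robust}

This section proves the main theorem and states the matching negative results, whose proofs are in Appendix~\ref{app:robust}.

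Fix a prior $Q$, and write $\ip{\mu}{g}=\sum_t\mu(t)g(t)$. A matrix $P$ indexed by $\T_i$ acts on functions on $\T$ by $(Pg)(t)=\sum_{s_i}P(t_i,s_i)g(s_i,t_{-i})$. It acts on signed measures by $\ip{\mu P}{g}=\ip{\mu}{Pg}$. Matrices of different agents commute. Define
\[
G_i(P,\N)=\sum_tQ(t)\sum_{s_i}P(t_i,s_i)\,t_i(\N(s_i,t_{-i})).
\]
A \emph{generator} is a matrix with nonnegative off-diagonal entries and nonpositive row sums. Our starting point is that it suffices to handle one tuple of generators at a time.

\begin{lemma}\label{lem:dual}
Let $\mathcal C$ be the set of mechanisms with payments in $[-B,B]$, and let $\Phi$ be convex and continuous on $\mathcal C$. Suppose that for all generators $A_1,\dots,A_n$ there is $\N\in\mathcal C$ with $\Phi(\N)+\sum_iG_i(A_i,\N)\le\gamma$. Then some $\N\in\mathcal C$ is BIC and interim IR for $Q$ and has $\Phi(\N)\le\gamma$.
\end{lemma}

\begin{proof}
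The set $\mathcal C$ is compact and convex, and generators form a convex cone. By the minimax theorem~\cite{Sion}, a single $\N$ satisfies the inequality for all generators. Taking zero generators gives $\Phi(\N)\le\gamma$. Scaling a generator gives $G_i(A_i,\N)\le0$ for every $A_i$. The generator whose only nonzero entries are $1$ at $(t_i,s_i)$ and $-1$ at $(t_i,t_i)$ gives a BIC constraint. Omitting the entry $1$ gives an interim IR constraint.
\end{proof}

\subsection{Surrogates and Strict Incentives}

For a generator $A_i$ and $a>0$, the resolvent
\[
R_i=(I-aA_i)^{-1}=\int_0^\infty e^{-\tau}e^{a\tau A_i}\,d\tau
\]
is substochastic, meaning that it is nonnegative with row sums at most one. It satisfies $aA_iR_i=R_i-I$. Write $R_J=\prod_{j\in J}R_j$, $R=R_{[n]}$ and $R_{-i}=R_{[n]\setminus\{i\}}$. The next lemma bounds how much resolvents distort the prior. Side bets will later cancel its term involving $E$.

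\begin{lemma}\label{lem:stable}
Let $y_j=\max\{0,|QA_j|-2Q\}$ pointwise, and let $E=\sum_j\|y_j\|_1$. If $a\le1/(8n)$, then for all $J\subseteq[n]$ and all functions $g$,
\[
|\ip{QR_J-Q}{g}|\le8na\,\ip{Q}{|g|}+4aE\,\|g\|_\infty .
\]
\end{lemma}

\begin{proof}
Pointwise,
\[
|QR_j-Q|=a|QA_jR_j|\le a(2Q+y_j)R_j\le2aQ+2a|QR_j-Q|+a\,y_jR_j .
\]
Hence $|QR_j-Q|\le4aQ+2a\,y_jR_j$. Suppose that $|QR_J-Q|\le(c-1)Q+y$ with $c\ge1$ and $y\ge0$. Then
\[
|QR_JR_j-Q|\le(c-1)Q+c|QR_j-Q|+yR_j\le\big(c(1+4a)-1\big)Q+(y+2ac\,y_j)R_j .
\]
Start from $J=\emptyset$, $c=1$, $y=0$. At every step $c\le(1+4a)^n\le1+8na\le2$, so the final $y$ has mass at most $4aE$.
\end{proof}

Next we make it costly to report a distant valuation.

\begin{lemma}\label{lem:strict}
Let $\M$ be ex-post IR and BIC for $\D$, and let $\TV(\D,Q)\le\delta$. There is an ex-post IR mechanism $\mathcal S$ such that, for all $\kappa\in[0,1]$, all $i$ and all substochastic $P$ on $\T_i$,
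\[
G_i\big(P-I,(1-\kappa)\M+\kappa\mathcal S\big)\le5\delta-\frac{\kappa}{2nd}\Big(\E_{t\sim Q}\sum_{s_i}P(t_i,s_i)\dist_i(t_i,s_i)\Big)^2 .
\]
\end{lemma}

\begin{proof}
The integrand of $G_i(P-I,\M)$ lies in $[-3,2]$. Its expectation under $\D$ is nonpositive, by BIC and IR. So \eqref{eq:tv} gives $G_i(P-I,\M)\le5\delta$.

The mechanism $\mathcal S$ picks an agent and a bundle uniformly at random, and offers the bundle at a uniform price in $[0,1]$. Given the agent and the bundle, reporting value $w$ instead of $v$ loses $(v-w)^2/2$ in expectation. For a unit-demand agent, offer a uniformly random item instead. For an additive agent, offer every item at its own random price, and apply Cauchy--Schwarz to the sum of the losses. In each case, reporting $s_i$ loses at least $\dist_i(t_i,s_i)^2/(2nd)$, and truthful utility is nonnegative. Jensen's inequality finishes the proof.
\end{proof}

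\subsection{Exact Bayesian Incentive Robustness}

\begin{theorem}[Exact robustness for BIC]\label{thm:main}
Let $\D$ and $\Dhat$ be arbitrary distributions on $\T$ with $\TV(\D,\Dhat)\le\delta$, and let $\M$ be ex-post IR and BIC for $\D$. There is a mechanism $\Mhat$, with payments in $[-9nH,9nH]$, that is BIC and interim IR for $\Dhat$ and satisfies, for every Lipschitz objective $\Ocal$,
\[
\Def(\Mhat,\Dhat)+\big|\Ocal(\Mhat,\Dhat)-\Ocal(\M,\D)\big|\le\eta:=33\,n^2H\,(d\delta)^{1/3}.
\]
\end{theorem}

\begin{proof}
Let $Q=\Dhat$ and $\varepsilon=(d\delta)^{1/3}$. If $\delta=0$, take $\Mhat=\M$. If $n\varepsilon\ge1/11$, then $\eta\ge3n$, and the mechanism that allocates and charges nothing works. Otherwise set
\[
a=\frac{\varepsilon^2}{2nd}\le\frac1{8n},\qquad \kappa=\frac{5n\varepsilon}2\le1 .
\]
We apply Lemma~\ref{lem:dual} with $B=9n$ and
\[
\Phi(\N)=\Def(\N,Q)+\sup_{\Ocal}|\Ocal(\N,Q)-\Ocal(\M,Q)|,
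\]
where the supremum is over Lipschitz objectives. Fix generators $A_i$, and let $R_i$ and $E$ be as above. Let $\M'=(x,p)$ be the mixture $(1-\kappa)\M+\kappa\mathcal S$. Its truthful values and utilities are $w_i(t)=v_i(t_i,x(t))\in[0,1]$ and $u_i=w_i-p_i\in[0,2]$. Put
\[
\zeta_i(t_i)=\sum_{s_i}R_i(t_i,s_i)\dist_i(t_i,s_i)\le1,\qquad\Delta_i=\ip{Q}{\zeta_i}.
\]

\emph{The mechanism.} On reports $t$, the mechanism $\N_0$ independently draws a surrogate $s_i$ from $R_i(t_i,\cdot)$ for each agent. A draw fails with the probability missing from its row. If some draw fails, nothing is allocated. Otherwise the allocation is $x(s)$. Agent $i$ pays
\[
p_i^0=Rw_i-R_iu_i\in[-2,1].
\]
It is essential that only agent $i$'s own resolvent acts on $u_i$.

\emph{Participation.} For $\tau\in\T_i$ let $b^\tau(s)=v_i(\tau,x(s))-w_i(s)$. This function vanishes when $s_i=\tau$. As functions of the reports, the utilities of type $\tau$ are
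\begin{equation}\label{eq:util}
\tau(\M'(\cdot))=b^\tau+u_i,\qquad \tau(\N_0(\cdot))=R_i(R_{-i}b^\tau+u_i).
\end{equation}
Let $z_i(t)=(R_ib^{t_i})(t)$. Both $|z_i|$ and $|R_{-i}z_i|$ are at most $\zeta_i$. The truthful utility in $\N_0$ is $R_{-i}z_i+R_iu_i\ge-\zeta_i$. Therefore $\Def(\N_0,Q)\le\sum_i\Delta_i$.

\emph{Incentives.} Apply $R_i-I$ to the first identity in \eqref{eq:util} and $aA_i$ to the second, and evaluate at $t_i=\tau$. The results are $z_i+(R_i-I)u_i$ and $R_{-i}z_i+(R_i-I)u_i$. The terms in $u_i$ agree, so
\[
a\,G_i(A_i,\N_0)=G_i(R_i-I,\M')+\ip{QR_{-i}-Q}{z_i}.
\]
Lemmas~\ref{lem:stable} and~\ref{lem:strict} now give
\[
G_i(A_i,\N_0)\le\frac{5\delta}a-\frac{\kappa\Delta_i^2}{2nda}+8n\Delta_i+4E .
\]

\emph{Objectives.} Let $\beta=8na+4aE$, so that $\|QR_J-Q\|_1\le\beta$ for every $J$. In particular, some draw fails with probability at most $\beta$. Fix $\Ocal$ and let $\varphi(s)=\E_{X\sim x(s)}f(s,X)$. At profile $t$, the expectation of $f(t,X)$ under $\N_0$ differs from $(R\varphi)(t)$ by at most $\sum_i\zeta_i(t_i)$ plus $n$ times the failure probability at $t$. Also $|\ip{QR-Q}{\varphi}|\le n\beta$ and $|\ip{Q}{p_i^0-p_i}|\le3\beta$. Finally, passing from $\M$ to $\M'$ changes $\Ocal$ by at most $4n\kappa$. Hence
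\[
|\Ocal(\N_0,Q)-\Ocal(\M,Q)|\le\sum_i\Delta_i+5n\beta+4n\kappa .
\]

Add the three estimates. Using $8n+2\le10n$ and $10n\Delta-\kappa\Delta^2/(2nda)\le50n^3da/\kappa$, we get
\begin{align*}
\Phi(\N_0)+\sum_iG_i(A_i,\N_0)
&\le4n\kappa+\frac{5n\delta}a+\frac{50n^4da}\kappa+40n^2a+7nE\\
&\le32n^2\varepsilon+7nE .
\end{align*}
Indeed, each of the first three terms equals $10n^2\varepsilon$, and the fourth is at most $2\varepsilon$.

\emph{Side bets.} Let $q_i=7n\sign(QA_i)$ at profiles where $|QA_i|>2Q$, and $q_i=0$ elsewhere. Add $q_i$ to agent $i$'s payment, which stays in $[-9n,9n]$. This lowers $G_i$ by $\ip{QA_i}{q_i}$ and raises $\Phi$ by at most $2\ip{Q}{|q_i|}$. Summed over agents, the net decrease is at least $7nE$.

Lemma~\ref{lem:dual} thus gives a BIC and interim IR mechanism $\Mhat$ with $\Phi(\Mhat)\le32n^2\varepsilon$. By \eqref{eq:tv}, $|\Ocal(\M,Q)-\Ocal(\M,\D)|\le4n\delta\le\varepsilon$, which completes the proof.
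\end{proof}

Paying every agent the constant $\eta/q$ and applying Markov's inequality gives a statement in the form of~\cite[Theorem 2]{MMPT}. The exceptional probability $q$ now concerns ex-post participation only.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $q\in(0,1]$. Some mechanism, with payments bounded by $9nH+\eta/q$, is BIC and interim IR for $\Dhat$, has revenue at least $\Rev(\M,\D)-(1+n/q)\eta$, and gives all agents nonnegative ex-post utility with probability at least $1-q$.
\end{corollary}

The proof of Theorem~\ref{thm:main} uses BIC only through the bound $G_i(P-I,\M)\le5\delta$. It therefore also converts any ex-post IR and $\varepsilon$-BIC mechanism for a correlated prior into a BIC mechanism for that prior, with the same guarantees for $\delta=\varepsilon/(5H)$.

\paragraph{On Tightness.}
For additive agents, no bound of the form $\mathrm{poly}(n,m)\,H\delta^{c}$ with $c>1/3$ can replace $\eta$.

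\begin{theorem}[The cube root is necessary]\label{thm:lower}
There is $c>0$ such that the following holds for all small $\delta$. There exist two additive agents with $H=1$, $O(\log(1/\delta))$ items, priors with $\TV(\D,\Dhat)\le\delta$, and a mechanism $\M$ that is ex-post IR and BIC for $\D$, such that every BIC and interim IR mechanism $\N$ for $\Dhat$, with payments of any size, satisfies
\[
\Rev(\M,\D)-\Rev(\N,\Dhat)+2\Def(\N,\Dhat)\ge\frac{c\,\delta^{1/3}}{\log^2(1/\delta)} .
\]
\end{theorem}

Some deficit must be allowed, even if approximate incentives are acceptable.

\begin{proposition}\label{prop:jump}
Let $H=2$ and $\delta\in(0,1)$. For two additive agents and two items, there are a product prior $\D$ and a prior $\Dhat$, both of full support, such that $\TV(\D,\Dhat)\le\delta$ and $\OPT(\D)\ge3$, while every ex-post IR and $\varepsilon$-BIC mechanism for $\Dhat$ has revenue at most $\frac{17}6+\varepsilon+2\delta$.
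\end{proposition}

Theorem~\ref{thm:main} also fails for arbitrary bounded objectives; see Appendix~\ref{app:informant}. Finally, a mechanism chosen without knowing $\Dhat$ essentially cannot use Bayesian incentives. A type of probability at most $\delta$ can be given any belief within the TV ball. So a mechanism that is BIC throughout the ball must make truthful reporting dominant for every such type.

\section{An Application to Weakly Dependent Priors}\label{sec:app}

Suppose now that the designer's prior is a product distribution, and that she runs her mechanism unchanged. As in~\cite{MMPT}, we compare its revenue under truthful reports with the optimum for the unknown correlated prior. The proofs are in Appendix~\ref{app:app}.

\begin{theorem}\label{thm:product}
Let $\D$ be arbitrary, and let $\D^p$ be a product distribution with $\TV(\D,\D^p)\le\delta\le1$. Let $\M$ be ex-post IR and BIC for $\D^p$, with $\Rev(\M,\D^p)\ge\alpha\OPT(\D^p)$ for some $\alpha\in[0,1]$. Then
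\[
\Rev(\M,\D)\ge\alpha\OPT(\D)-9nH\sqrt\delta .
\]
\end{theorem}

Since $\M$ is unchanged, it keeps the $(8H\delta/q,q)$-BIC guarantee of~\cite{MMPT}. The error term has the right order in all three parameters.

\begin{proposition}\label{prop:sqrt}
For all $n\ge2$ and $0<\delta\le2^{-12}$, there is an instance of Theorem~\ref{thm:product} with $\alpha=1$ and $\Rev(\M,\D)\le\OPT(\D)-(n-1)H\sqrt\delta/32$.
\end{proposition}

\appendix

\section{Proofs missing from Section~\ref{sec:robust}}\label{app:robust}

\subsection{From approximate incentives to a nearby prior}\label{app:informant}

\begin{lemma}\label{lem:informant}
Let $H=1$ and let $\M$ be ex-post IR. Suppose that all types of agent $n$ share one valuation, and that $\M$ always gives her utility zero. Let $g:\T_{-n}\to[0,1]$, with $g$ constant if $n>2$. Suppose that under $Q$ no agent $i<n$ can raise her interim utility by more than $g$ by misreporting. Then $\T_n$ can be enlarged, and $\M$ extended, so that $\M$ is ex-post IR and BIC for a prior within TV distance $\E_Qg$ of $Q$.
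\end{lemma}

\begin{proof}
Draw $t\sim Q$. With probability $g(t_{-n})$, replace $t_n$ by a new type that has the same valuation and records $t_{-n}$. When agent $n$ reports a new type, allocate nothing, and pay $1$ to each other agent whose report matches the record. An agent $i<n$ who lies loses $1$ with probability $g$, and otherwise gains at most $g$ in expectation. Agent $n$ is indifferent among all reports.
\end{proof}

As a first use, take one item, a buyer with equally likely values $\frac12$ and $\frac12+\delta$, and a second agent with a single type of value zero. Selling only to the low type, at price $\frac12$, is $\delta$-BIC. By the lemma it extends to a BIC mechanism for a prior within distance $\delta$. Under that prior, the event ``the buyer gets the item if and only if her type is low'' has probability at least $1-\delta$. Under the original prior, BIC forces a monotone allocation, so the probability is at most $\frac12$. Thus Theorem~\ref{thm:main} cannot cover all bounded objectives.

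\subsection{Proof of Theorem~\ref{thm:lower}}

The buyer's type will be an initial segment of a random walk, and she will be able to imitate only her own earlier segments. Each step back saves her a little money. Her beliefs make the older allocations unattractive, but only after a delay of one step. The small gains from single steps then add up to an unavoidable cost.

\paragraph{The instance.}
Let $C$ be a large absolute constant, let $K$ be sufficiently large, and put
\[
\ell=\lceil C\ln K\rceil,\qquad h=\frac1{\ell\sqrt K},\qquad\theta=\frac1{K\ell^2},\qquad\kappa=\frac{Kh\theta}{16}=\frac1{16\ell^3\sqrt K},\qquad\rho=1+\frac1K .
\]
Let $\xi_1,\dots,\xi_K,\omega_0,\dots,\omega_{K-1}$ be independent and uniform in $\{\pm1\}^\ell$. Independently, let $\lambda$ assign an independent uniform \emph{password} in $[K^3]$ to every nonempty sequence of at most $K$ vectors in $\{\pm1\}^\ell$. Throughout this proof, $\E$ refers to this uniform law. Define $S_k=\xi_1+\dots+\xi_k$, $W_0=0$, and, for $0\le k<K$,
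\[
W_{k+1}=\rho W_k+h\xi_{k+1},\qquad Y_k=-\theta\sum_{0\le j<k}\frac{\ip{S_k-S_j}{\omega_j}}{k-j}.
\]
Let $\bar W_k$ be $W_k$ with each coordinate clipped to $[-1,1]$. Let $\bar Y_k$ be $Y_k$ clipped to $[-\frac1{2K},\frac1{2K}]$. Set
\[
L_k=1+\sum_{l<k}\bar Y_l\in[\tfrac12,\tfrac32].
\]
Since $\bar Y_l$ is odd in $\omega$, we have $\E[L_k\mid\xi]=1$. Note that $L_{k+1}$ depends only on $\xi_1,\dots,\xi_k$ and $\omega_0,\dots,\omega_{k-1}$.

The prior $Q$ first draws a level $k$. Level $K$ has probability $\frac12$, and each of $0,\dots,K-1$ has probability $\frac1{2K}$. It then draws $(\xi,\omega,\lambda)$ with density $L_k$ relative to the uniform law. The buyer's type $t^k$ consists of $(\xi_1,\dots,\xi_k)$ and the passwords of its $k$ nonempty prefixes. Agent 2 has type $(\omega,\lambda)$.

There is an item $0$, and a pair of items $(c,+1),(c,-1)$ for each $c\in[\ell]$. The buyer values item $0$ at $\frac14+\kappa k/K$ and item $(c,\pm1)$ at $(1\pm\bar W_{k,c})/(8\ell)$. Agent 2 always values item $0$ at zero and every other item at $1/(8\ell)$.

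The mechanism $\M$ allocates and charges nothing if the reported passwords disagree with the reported $\lambda$. Otherwise, a buyer who reports level $k$ receives item $0$ and one item of each pair. That item is $(c,\omega_{k,c})$ if $k<K$, and one she values most if $k=K$. Agent 2 receives the remaining items. Each agent pays her reported value for her bundle. Thus $\M$ is ex-post IR, and all truthful utilities are zero.

\paragraph{The mechanism is nearly BIC for $Q$.}
For $j<k$, let $\Gamma_{j,k}=\sum_{l=j+1}^{k-1}(S_l-S_j)/(l-j)$. Call $\xi$ \emph{good} if, for all $0\le j<k\le K$,
\[
\|W_k\|_\infty\le1,\qquad\|S_k-S_j\|_\infty^2\le\ell(k-j),\qquad\ip{W_k-W_j}{\Gamma_{j,k}}\ge\frac{h\ell(k-j-1)}2 .
\]
We claim that $\xi$ is good with probability at least $1-K^{-3}$. By Hoeffding's inequality, a given coordinate violates the first condition with probability at most $2e^{-\ell^2/(2e^2)}$, and the second with probability at most $2e^{-\ell/2}$.

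The third condition is trivial if $r=k-j$ equals $1$. For $r\ge2$, write
\[
\frac{W_k-W_j}h=\sum_{j<i\le k}\rho^{k-i}\xi_i+(\rho^r-1)\sum_{i\le j}\rho^{j-i}\xi_i .
\]
Since $\rho^K\le e$ and $\rho^r-1\le2r/K$, each coordinate is a linear combination of independent signs with variance $O(r)$. The same holds for $\Gamma_{j,k}$, whose coordinates have standard deviation at most $\sum_{s=1}^{r-1}s^{-1/2}\le2\sqrt r$. The products of corresponding coordinates are independent over $c\in[\ell]$. Each has mean at least $r-1\ge r/2$ and subexponential norm $O(r)$~\cite[Lemma 2.7.7]{Ver}. Bernstein's inequality~\cite[Theorem 2.8.1]{Ver} says that a sum of $\ell$ independent variables of subexponential norm $O(r)$ deviates from its mean by $\ell r/4$ with probability at most $2e^{-\Omega(\ell)}$. For large $C$, a union bound proves the claim.

Given a good $\xi$, the variable $Y_k$ is a linear combination of independent signs with variance at most $\theta^2\ell^2(1+\ln K)\le1/(K^2\ell)$. It is therefore clipped with probability at most $2e^{-\ell/8}$. Cauchy--Schwarz and the tail bounds give
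\begin{equation}\label{eq:clip}
\E\big[|Y_k-\bar Y_k|\,\big|\,\xi\big]\le K^{-5}\ \text{ for good }\xi,\qquad\E|W_{k,c}-\bar W_{k,c}|\le K^{-5}.
\end{equation}

Consider a buyer of type $t^k$. A report other than $t^0,\dots,t^k$ contains a wrong password or one she must guess, so it gains at most $K^{-3}$. Reporting $t^j$ with $j<k$ gains
\[
\frac{\kappa(k-j)}K+\frac1{8\ell}\big\langle\bar W_k-\bar W_j,\ \E[L_k\omega_j\mid\xi]\big\rangle .
\]
For good $\xi$, \eqref{eq:clip} shows that $\E[L_k\omega_j\mid\xi]$ is within $K^{-4}$ of $-\theta\Gamma_{j,k}$ in every coordinate. The gain is then at most
\[
\frac{\kappa(k-j)}K-\frac{h\theta(k-j-1)}{16}+K^{-4}=\frac\kappa K+K^{-4}.
\]
No gain exceeds $1$, and $\xi$ is uniform under $Q$. So the buyer's largest gain has expectation at most $\kappa/K+2K^{-3}\le\delta_K:=2\kappa/K$. By Lemma~\ref{lem:informant}, an extension of $\M$ is ex-post IR and BIC for a prior $\D$ within distance $\delta_K$ of $\Dhat:=Q$.

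\paragraph{Exact incentives are expensive.}
Let $\N$ be BIC and interim IR for $Q$. At the profile $(t^k,(\omega,\lambda))$, let $X_k$ be the vector of the buyer's allocation probabilities and $U_k$ her utility. Neither depends on $\xi_{k+1}$. Let $z_k$ be the buyer's vector of item values minus that of agent 2. Agent 2 values the grand bundle at $\frac14$, so her interim IR constraints give
\[
\Rev(\N,Q)\le\frac14+\frac12\E[L_K(z_K\cdot X_K-U_K)]+\frac1{2K}\sum_{k<K}\E[L_k(z_k\cdot X_k-U_k)].
\]
Since $t^{k+1}$ does not gain by reporting $t^k$,
\[
\E[L_{k+1}U_{k+1}]\ge\E\big[L_{k+1}\big(U_k+(z_{k+1}-z_k)\cdot X_k\big)\big].
\]
Sum these inequalities, using $L_{k+1}=L_k+\bar Y_k$ and the interim IR constraint $\E[L_0U_0]\ge0$. Substituting the resulting lower bound on $\E[L_KU_K]$ yields
\begin{equation}\label{eq:cert}
\Rev(\N,Q)\le\frac14+\frac12\E[L_Kz_K\cdot X_K]+\frac1{2K}\sum_{k<K}\E\big[\phi_k\cdot X_k-(L_k+K\bar Y_k)U_k\big],
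\end{equation}
where $\phi_k=L_kz_k-KL_{k+1}\E[z_{k+1}-z_k\mid\xi_1,\dots,\xi_k]$. We bound the terms in turn.

\begin{itemize}
\item We have $0\le L_k+K\bar Y_k\le2L_k$. So the terms in $U_k$ contribute at most $2\Def(\N,Q)$ in total.
\item For item $0$, $\phi_k(0)=L_kz_k(0)-\kappa L_{k+1}\ge0$. So $\E[\phi_k(0)X_k(0)]\le z_k(0)-\kappa$.
\item We have $K\,\E[W_{k+1}-W_k\mid\xi_1,\dots,\xi_k]=W_k$. By \eqref{eq:clip} and $|L_{k+1}-L_k|\le\frac1{2K}$,
\[
8\ell\,\E|\phi_k(c,\pm1)|\le\frac1{2K}+\frac32(2K+1)K^{-5}\le\frac1K .
\]
So the paired items at levels below $K$ contribute at most $\frac1{8K}$ in total.
\item The allocation $X_K^*$ that $\M$ uses at level $K$ maximizes $z_K\cdot X$.
\end{itemize}

Since $L_k$ does not depend on $\omega_k$, we have $\E[L_k\ip{\bar W_k}{\omega_k}]=0$ for $k<K$. Hence
\[
\Rev(\M,Q)=\frac14+\frac12\E[L_Kz_K\cdot X_K^*]+\frac1{2K}\sum_{k<K}z_k(0).
\]
Comparing with \eqref{eq:cert} and using \eqref{eq:tv}, we obtain
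\[
\Rev(\M,\D)-\Rev(\N,Q)+2\Def(\N,Q)\ge\frac\kappa2-\frac1{8K}-4\delta_K\ge\frac\kappa3=\frac{\delta_K^{1/3}}{24\,\ell^2}.
\]
Finally, $\delta_K\to0$ and $\delta_{K+1}/\delta_K\to1$. For every small $\delta$ we can therefore choose $K$ with $\delta/2\le\delta_K\le\delta$, and then $\ell=O(\log(1/\delta))$. \qed

\subsection{Proof of Proposition~\ref{prop:jump}}

Call the items $a$ and $b$. Agent 2 has types $\sigma=(0,2)$ and $\tau=(2,0)$. Agent 1 has a type $s=(1,1)$, and two types $s'$ and $r$ with values $(2,0)$. Their probabilities are $\frac{1-\delta}2$, $\frac{1-\delta}2$ and $\delta$. Under $\D$, agent 2's type is independent and uniform. The prior $\Dhat$ differs only in that $\sigma$ has conditional probability $\frac34$ given $r$.

Under $\D$, sell agent 2 the item she wants at price $2$. Sell the other item to $s$ at price $1$. Sell $a$ to $s'$ or $r$ at price $2$ whenever it is left over. This mechanism is ex-post IR and earns $3$. It is BIC because $s'$ and $r$ get $\frac12(1-1)=0$ by reporting $s$, and every other lie gives nonpositive utility at each profile.

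Now take an ex-post IR and $\varepsilon$-BIC mechanism for $\Dhat$. At $(s,\sigma)$, let agent 1 receive the items with probabilities $x_a$ and $x_b$, and put $y=x_a-x_b$. By ex-post IR for $s$, type $r$ obtains at least $y$ against $\sigma$, and at least $-1$ against $\tau$, by reporting $s$. Her truthful utilities $U_\sigma,U_\tau\ge0$ thus satisfy
\[
\tfrac34U_\sigma+\tfrac14U_\tau\ge\tfrac34y-\tfrac14-\varepsilon .
\]
By reporting $r$, type $s'$ obtains $\frac12(U_\sigma+U_\tau)$, which is at least $\frac23$ of the left side. So her interim utility is at least $\frac y2-\frac16-2\varepsilon$.

Condition on $t_1\ne r$. The expected optimal welfare is $3$. At $(s,\sigma)$, which has probability $\frac14$, the optimal welfare is $3$ and the mechanism's welfare is at most $2+y$. The conditional revenue is therefore at most
\[
3-\frac{1-y}4-\frac12\Big(\frac y2-\frac16-2\varepsilon\Big)=\frac{17}6+\varepsilon .
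\]
Given $t_1=r$ the revenue is at most $4$, and the claim follows. \qed

\section{Proofs missing from Section~\ref{sec:app}}\label{app:app}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Assume $\delta>0$. Let $\M^*$ be optimal for $\D$, and let $Q=\D^p=\times_iQ_i$. We claim that
\begin{equation}\label{eq:prod}
\OPT(Q)\ge\Rev(\M^*,Q)-2n\sqrt{5\delta}.
\end{equation}
Two applications of \eqref{eq:tv} then give $\Rev(\M,\D)\ge\alpha\OPT(\D)-4n\delta-2n\sqrt{5\delta}$, which suffices. Inequality \eqref{eq:prod} is the square-root bound of~\cite{DW,RW}, with the incentive error controlled only on average over types. We derive it from Lemma~\ref{lem:dual} with $\Phi=-\Rev(\cdot,Q)$.

Fix generators $A_i$ and let $a=\sqrt{5\delta}$. Put $e_i=Q_i+Q_iA_i$ and $F=\sum_i\|e_i\|_1$. Then
\[
Q_iR_i=\frac{Q_i+a\,e_iR_i}{1+a}.
\]
Let $\bar R_i$ be the stochastic matrix that draws from $R_i$ and, if that draw fails, draws from $Q_i$. The identity above gives $\|Q_i\bar R_i-Q_i\|_1\le2a\|e_i\|_1$.

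Let $\N_0$ run $\M^*$ on surrogates drawn in this way, except that an agent whose first draw failed gets and pays nothing. Then $aG_i(A_i,\N_0)$ equals $G_i(R_i-I,\M^*)$ computed under $Q\bar R_{-i}$ instead of $Q$. Its integrand is bounded by $3$ in absolute value. So Lemma~\ref{lem:strict} with $\kappa=0$ gives $G_i(A_i,\N_0)\le5\delta/a+6F$. Also $\|QR_i\bar R_{-i}-Q\|_1\le a+2aF$, which bounds the change in agent $i$'s expected payment. Hence
\[
-\Rev(\N_0,Q)+\sum_iG_i(A_i,\N_0)\le-\Rev(\M^*,Q)+2n\sqrt{5\delta}+(6+2a)nF .
\]
Charging each agent an extra $(6+2a)n\sign(e_i(t_i))$ cancels the last term. Lemma~\ref{lem:dual} gives a BIC and interim IR mechanism with the revenue required in \eqref{eq:prod}.

It remains to obtain ex-post IR and payments in $[-1,1]$, which is standard for product priors. By BIC, the interim payments $P_i(t_i)$ of types of positive probability differ by at most $1$. If all are negative, raise them by a constant until the largest is zero. Treat a type of probability zero as its favorite report of positive probability, or give it nothing at no charge if it prefers that. Now $-1\le P_i(t_i)\le V_i(t_i)$, where $V_i$ is the interim value. If $P_i(t_i)\le0$, charge $P_i(t_i)$ at every profile. Otherwise charge $v_i(t_i,x(t))P_i(t_i)/V_i(t_i)$. The result is ex-post IR, and by independence every report keeps its interim payment.
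\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sqrt}]
Let $K=\lceil\delta^{-1/2}\rceil$ and $v_k=(K+k)/(2K)$ for $0\le k\le K$. Each of $n-1$ buyers wants only her own item. Under $\D^p$ their values are independent and supported on the $v_k$, with $\Pr[v\ge v_k]=1/(2v_k)$. Agent $n$ has a fixed type of value zero. No posted price earns more than $\frac12$ from a buyer, so $\OPT(\D^p)=(n-1)/2$ by~\cite{Mye}. Let $\M$ post the price $\frac12$ to every buyer, which is optimal.

Consider a second mechanism. It offers each buyer a uniform price from $v_1,\dots,v_K$, and adds a surcharge $(k-1)/(2K^2)$ when she reports $v_k$. Her truthful utility is $(k-1)(k-2)/(4K^2)\ge0$. Reporting $v_{k-r}$ instead gains
\[
\frac{r(3-r)}{4K^2}\le\frac1{2K^2}\le\delta .
\]
Since $\Pr[k=K]=\frac12$, the revenue per buyer is at least $\frac12+\frac{K/2-1}{2K^2}\ge\frac12+\frac1{8K}$.

Apply Lemma~\ref{lem:informant} with $g=\delta$. It gives a prior $\D$ within distance $\delta$ of $\D^p$, with the same distribution of values, such that
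\[
\frac{\OPT(\D)}{n-1}\ge(1-\delta)\Big(\frac12+\frac1{8K}\Big)-\delta\ge\frac12+\frac{\sqrt\delta}{16}-2\delta\ge\frac12+\frac{\sqrt\delta}{32}.
\]
Meanwhile $\Rev(\M,\D)=(n-1)/2$.
\end{proof}

\end{document}
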